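# Exact Limits of the Ceteris Paribus Embedding of Group STIT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Grossi, Lorini and Schwarzentruber embedded atemporal group STIT into the ceteris paribus logic PECP under a bound on the number of actions, and removed the bound for individual STIT. This article determines the families of coalitions for which it can be removed at polynomial cost: they are exactly the families that avoid three patterns on at most four agents. For these, the original translation works with its original parameter. For every other family, satisfiability is 2NEXPTIME-hard and no polynomial-time embedding into PECP exists. We also prove that every fragment of PECP given by a hereditary class of families of signatures is complete for NP, PSPACE or NEXPTIME.

## 1. INTRODUCTION

A coalition sees to it that $\varphi$ when $\varphi$ holds in every outcome compatible with the actions of its members. If actions are named by propositional atoms, this becomes a ceteris paribus statement: $\varphi$ holds as long as the atoms naming those actions keep their values. The size of this reformulation depends on how many actions have to be named.

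Grossi, Lorini and Schwarzentruber [GLS13] turned this idea into a translation from atemporal STIT into their logic PECP. With $m$ atoms per agent, the translation captures satisfiability in models with at most $2^m$ actions per agent. For individual STIT they showed that nothing is lost by taking $m$ to be the length of the formula. No computable choice of $m$ works for full group STIT, which is undecidable [HS08].

The present paper finds the exact scope of the polynomial embedding. Call a family of coalitions *outer-nested* if, after closing it under intersections, the following holds for each coalition $M$: the coalitions not included in $M$ meet $M$ in a chain of sets. We prove a dichotomy.

- If the family is outer-nested, then $m=|\varphi|$ suffices, whatever the number of agents.
- If it is not, then $m$ must be exponential in $|\varphi|$ for infinitely many formulae, and satisfiability is 2NEXPTIME-hard. No other polynomial-time translation can work either. This needs no complexity-theoretic assumption.

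We then extend the complexity results of [GLS13] for PECP to a trichotomy for all fragments defined by hereditary restrictions on the sets of atoms that index the modalities.

*Structure of the paper.*
Section 2 recalls the two logics and discusses earlier work. Section 3 presents the dichotomy for STIT, and Section 4 the trichotomy for PECP. Section 5 concludes. The appendix contains the longer proofs.

## 2. ATEMPORAL STIT AND PECP

### 2.1 Coalition fragments of STIT

Let $\mathbf P$ be a countably infinite set of atoms and $AGT=\{1,\dots,n\}$ a set of agents. For a family $\mathcal C\subseteq 2^{AGT}$, the *$\mathcal C$-formulae* are given by

$$\varphi ::= p\mid\neg\varphi\mid(\varphi\wedge\varphi)\mid[J]\varphi \qquad(p\in\mathbf P,\ J\in\mathcal C).$$

Here $[J]$ abbreviates $[J:stit]$, and $\langle J\rangle$ is its dual. In the length $|\varphi|$, each atom and connective counts $1$, and $[J]$ counts $1+|J|$.

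DEFINITION 1. *(STIT-models) A STIT-model consists of a non-empty set $W$, equivalence relations $R_1,\dots,R_n$ on $W$, and a valuation $V:\mathbf P\to2^W$, such that $\bigcap_iR_i(w_i)\neq\emptyset$ for all $w_1,\dots,w_n\in W$. We put $R_J=\bigcap_{i\in J}R_i$ and $R_\emptyset=W^2$. The formula $[J]\varphi$ holds at $w$ iff $\varphi$ holds throughout $R_J(w)$.*

These are the point-generated models of [HS08, GLS13]. The $R_i$-classes are the *actions* of $i$, and we call the $R_J$-classes *$J$-classes*. $\mathrm{SAT}(\mathcal C)$ is the satisfiability problem for $\mathcal C$-formulae, with no bound on the number of actions.

FACT 1. *(Gluing) Let $J_1,\dots,J_r$ be coalitions and $w_1,\dots,w_r$ worlds with $w_g\,R_{J_g\cap J_h}\,w_h$ for all $g,h$. Then some $w$ satisfies $w\,R_{J_g}\,w_g$ for all $g$. In particular, $[J\cap K]\varphi\leftrightarrow[J][K]\varphi$ is valid.*

PROOF. Give each agent in $J_g$ its action at $w_g$. By hypothesis this is unambiguous, and by Definition 1 the chosen actions have a common world. The case $r=2$ gives $R_{J\cap K}=R_J\circ R_K$. □

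### 2.2 PECP and the bounded embedding

PECP has an operator $[X]$ for each finite $X\subseteq\mathbf P$, called its *signature*. A PECP-model is a pair $(W,V)$. We write $w\sim_Xv$ if $w$ and $v$ agree on the atoms in $X$. The formula $[X]\varphi$ holds at $w$ iff $\varphi$ holds at all $v\sim_Xw$.

Given a STIT formula $\varphi$ and an integer $m$, take pairwise disjoint sets $\mathfrak R^1,\dots,\mathfrak R^n$ of $m$ fresh atoms each, with union $\mathfrak R$. Let $tr_m(\varphi)$ result from replacing each $[J]$ by $[\bigcup_{j\in J}\mathfrak R^j]$, and put

$$E_m(\varphi)=tr_m(\varphi)\wedge\bigwedge_{x\in\mathfrak R}[\emptyset]\big((x\to\langle\mathfrak R\setminus\{x\}\rangle\neg x)\wedge(\neg x\to\langle\mathfrak R\setminus\{x\}\rangle x)\big).$$

This formula is computable in time polynomial in $|\varphi|$, $n$ and $m$.

FACT 2. *([GLS13, Theorem 2 and Corollary 1])*

(i) *$E_m(\varphi)$ is PECP-satisfiable iff $\varphi$ has a STIT-model in which each agent has at most $2^m$ actions.*

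(ii) *PECP-satisfiability is in NEXPTIME.*

### 2.3 Related work

The closest result is [GLS13, Theorem 3]: an individual STIT formula $\varphi$ is satisfiable iff $E_{|\varphi|}(\varphi)$ is. It rests on the filtration of [BHT08]. The same paper treats nested coalitions, and [GLS15] is its journal version.

Schwarzentruber [Sch12] proved NEXPTIME-completeness for individual agents together with the grand coalition, and extended this to coalitions from a particular lattice. He also showed that nested coalitions give an NP-complete problem for a fixed number of agents, and a PSPACE-complete one for a variable number. These are sufficient conditions for membership in NEXPTIME. The condition below is also necessary, so it covers each of those families.

The proofs adapt several known ideas. Rebuilding a small model from realized types is familiar from two-variable logic [GKV97]. Letting the players' moves elect someone who dictates the result is a device from the representation of effectivity functions [Pau02]. Counters whose bits are addressed by smaller counters go back to Stockmeyer [Sto74] and are used for the fluted fragment in [PST19]. The patterns of Section 4 resemble the unavoidable traces of [BB05], whose theorem is not needed here.

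## 3. PECP EMBEDDING OF UNBOUNDED GROUP STIT

### 3.1 Outer-nested families

Let $\mathcal C^\cap$ be the closure of $\mathcal C$ under binary intersections. By Fact 1, its operators are definable from those of $\mathcal C$.

DEFINITION 2. *(Outer-nested families) An outer trace of $M\in\mathcal C^\cap$ is a set $A\cap M$ with $A\in\mathcal C^\cap$ and $A\not\subseteq M$. The family $\mathcal C$ is outer-nested if the outer traces of each $M\in\mathcal C^\cap$ are linearly ordered by inclusion.*

EXAMPLE 1. *If any two coalitions are disjoint or comparable, the only possible outer traces of $M$ are $\emptyset$ and $M$. Such families are therefore outer-nested. They include individual STIT and nested coalitions.*

*Proper overlaps are also allowed. Arrange the agents in a tree of command. Take all singletons, the grand coalition, and for each agent the coalition formed by that agent and all its superiors. The outer traces of a coalition of the last kind are its initial segments, so the family is outer-nested.*

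A family $\mathcal F$ *contains the pattern* $\mathcal P$ if $U=\bigcup\mathcal P$ can be identified with a subset of $\bigcup\mathcal F$ so that each member of $\mathcal P$ is $F\cap U$ for some $F\in\mathcal F$. We write $12$ for $\{1,2\}$, and so on.

FACT 3. *(Forbidden patterns) $\mathcal C$ is outer-nested iff it contains none of*

$$\{12,23,13\},\qquad\{12,23,34\},\qquad\{12,123,234,34\}.$$

PROOF. Suppose one of the patterns occurs. Let $M$ be the coalition giving $23$ or, for the third pattern, the intersection of those giving $123$ and $234$. The two remaining coalitions leave incomparable outer traces on $M$.

Conversely, let $A,B,M\in\mathcal C^\cap$ with $A,B\not\subseteq M$, and let $i\in(A\cap M)\setminus B$ and $j\in(B\cap M)\setminus A$. Some member of $\mathcal C$ includes $A$ and omits $j$, so we may assume $A\in\mathcal C$. Likewise we may assume $B\in\mathcal C$.

Suppose some $M'\in\mathcal C$ includes $M$ but includes neither $A$ nor $B$. Then $A,M',B$ give the first pattern if $A\cap B\not\subseteq M'$, and the second otherwise.

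If there is no such $M'$, choose $M_1,M_2\in\mathcal C$ including $M$, with agents $a\in A\setminus M_1$ and $b\in B\setminus M_2$. Then $B\subseteq M_1$ and $A\subseteq M_2$. So $A,M_2,M_1,B$ give the third pattern on $a,i,j,b$. □

### 3.2 Small models

The first half of the dichotomy is proved in Appendix A.

THEOREM 1. *(Small models) If $\mathcal C$ is outer-nested, every satisfiable $\mathcal C$-formula $\varphi$ has a model in which each agent has at most $2^{|\varphi|}$ actions.*

Intuitively, each joint action of a coalition in the small model imitates a world of a given model. The worlds imitated by overlapping coalitions must be coordinated. When the outer traces of a coalition form a chain, exact agreement has to be imposed only on the largest proper one.

### 3.3 The remaining families

The second half is proved in Appendix B.

THEOREM 2. *(Lower bounds) Fix a family $\mathcal C$ that is not outer-nested. Then:*

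1. *$\mathrm{SAT}(\mathcal C)$ is 2NEXPTIME-hard;*
2. *there are satisfiable $\mathcal C$-formulae $\varphi_k$ of length $O(k)$ such that $E_m(\varphi_k)$ is unsatisfiable for all $m<2^{k+1}/n$.*

Together the two halves give the main result.

THEOREM 3. *(Scope of the embedding) For every family $\mathcal C\subseteq2^{AGT}$, the following are equivalent:*

1. *$\mathcal C$ is outer-nested;*
2. *every $\mathcal C$-formula $\varphi$ is equisatisfiable with $E_{|\varphi|}(\varphi)$;*
3. *some polynomial-time computable map sends each $\mathcal C$-formula to an equisatisfiable PECP formula;*
4. *$\mathrm{SAT}(\mathcal C)$ is in NEXPTIME.*

PROOF. $\boxed{1\Rightarrow2}$ By Theorem 1 and Fact 2(i). $\boxed{2\Rightarrow3}$ Take $\varphi\mapsto E_{|\varphi|}(\varphi)$. $\boxed{3\Rightarrow4}$ By Fact 2(ii). $\boxed{4\Rightarrow1}$ By Theorem 2, since NEXPTIME $\neq$ 2NEXPTIME by the nondeterministic time hierarchy theorem [SFM78]. □

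COROLLARY 1. *For fixed $\mathcal C$, the problem $\mathrm{SAT}(\mathcal C)$ is NP-complete if $\mathcal C$ is a chain, NEXPTIME-complete if it is outer-nested but not a chain, and 2NEXPTIME-hard otherwise.*

*If agents and coalitions are part of the input, the formulae whose coalitions form an outer-nested family are recognizable in polynomial time, and their satisfiability problem is NEXPTIME-complete.*

PROOF. Chains are treated in [Sch12]. In view of Facts 2 and 3 and Theorems 1 and 2, only NEXPTIME-hardness remains. Satisfiability with two agents and the operators $[\{1\}],[\{2\}]$ is NEXPTIME-hard [BHT08, Lemma 8]. Replace these operators by $[J],[K]$ for incomparable $J,K\in\mathcal C$.

From a two-agent model, give the two relations to an agent of $J\setminus K$ and an agent of $K\setminus J$, and give everyone else one action. Conversely, by Fact 1, the restrictions of $R_J$ and $R_K$ to a $(J\cap K)$-class form a two-agent model. □

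The lower bound of Theorem 2 is attained, as shown in Appendix C.

THEOREM 4. *For $AGT=\{1,2,3,4\}$, the problem $\mathrm{SAT}(\{12,23,34\})$ is 2NEXPTIME-complete.*

## 4. COMPLEXITY OF THE HEREDITARY FRAGMENTS OF PECP

In [GLS13], PECP-satisfiability is shown to be NP-complete for signatures of bounded size, PSPACE-complete for nested signatures, and NEXPTIME-complete in general. These are three instances of one classification.

DEFINITION 3. *(Hereditary fragments) A non-empty class $\mathcal K$ of finite families of signatures is hereditary if every family of signatures contained as a pattern in a member of $\mathcal K$ belongs to $\mathcal K$. $\mathrm{PECP}(\mathcal K)$ is the satisfiability problem for formulae whose family of signatures is promised to belong to $\mathcal K$.*

For $k\geq2$, consider the following families, up to renaming:

- $\mathsf{Split}_k$ consists of two disjoint sets of size $k$;
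- $\mathsf{Cube}_k$ consists of the sets $X\setminus\{x\}$ for $x\in X$, where $|X|=k$;
- $\mathsf{Chain}_k$ consists of the sets $\{p_1,\dots,p_i\}$ for $0\le i\le k$.

THEOREM 5. *(Trichotomy) Let $\mathcal K$ be hereditary.*

1. *If $\mathcal K$ contains every $\mathsf{Split}_k$ or every $\mathsf{Cube}_k$, then $\mathrm{PECP}(\mathcal K)$ is NEXPTIME-complete.*
2. *Otherwise, if $\mathcal K$ contains every $\mathsf{Chain}_k$, it is PSPACE-complete.*
3. *In all other cases it is NP-complete.*

Appendix D gives the proof. In particular, two signatures per formula already yield the full complexity of PECP.

## 5. CONCLUSIONS

The embedding theorem that [GLS13] proved for individual STIT holds, with the same translation and parameter, for all outer-nested families. No polynomial-time translation reaches any further family. The number of atoms needed per agent is thus either at most linear or, infinitely often, at least exponential. On the side of PECP, the three complexities found in [GLS13] are the only ones that occur among hereditary fragments.

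Two questions are not settled here. One is the exact complexity of each family that is not outer-nested, which we have determined only for the path of Theorem 4. The other is whether Theorem 1 survives the addition of temporal operators.

# APPENDIX

## A. PROOF OF THEOREM 1

We first build the game form. For a profile $z$, let $z_K$ denote its restriction to the coalition $K$.

LEMMA 1. *Let $\Sigma$ be a non-empty finite set, let $Z_i=\Sigma\times\{0,1\}^{AGT\setminus\{i\}}$, and let $Z=\prod_iZ_i$. There are maps $\ell_K:Z\to\Sigma$, for $\emptyset\neq K\subseteq AGT$, such that:*

(i) *$\ell_K(z)$ depends only on $z_K$;*

(ii) *for all $J\subseteq AGT$, $z\in Z$ and $s\in\Sigma$, there is $z'$ with $z'_J=z_J$ and $\ell_K(z')=s$ for every $K\not\subseteq J$.*

PROOF. Each agent proposes an element of $\Sigma$ and plays one bit against each other agent. For $i<j$, agent $i$ beats $j$ if their two bits agree, and otherwise $j$ beats $i$. Let $\ell_K(z)$ be the proposal of the member of $K$ who beats the most members of $K$, breaking ties by index. This gives (i).

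For (ii), let every agent outside $J$ propose $s$ and choose its bits so as to beat every member of $J$. Within $K$, a member of $K\setminus J$ then has at least $|K\cap J|$ wins, and a member of $K\cap J$ has fewer. □

Now let $\varphi$ hold at a world $w_0$ of a model with universe $W$. Agents not occurring in $\varphi$ can be deleted and later restored with a single action. Subfamilies of outer-nested families are outer-nested. So we may assume that $\mathcal C$ consists of the coalitions in $\varphi$ and that $AGT=\bigcup\mathcal C\neq\emptyset$.

*Types.* Let $tp(w)$ be the set of subformulae of $\varphi$ true at $w$, and let $\Sigma=\{tp(w):w\in W\}$. Write $s\equiv_Ks'$ if $s$ and $s'$ contain the same formulae $[J]\psi$ with $J\subseteq K$. Then $wR_Kv$ implies $tp(w)\equiv_Ktp(v)$.

Apply Lemma 1 to $\Sigma$. The number of subformulae of $\varphi$ plus $n$ is at most $|\varphi|$, so $|Z_i|\leq2^{|\varphi|}$.

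*Boundaries.* The family $\mathcal D=\mathcal C^\cap\cup\{\emptyset,AGT\}$ is closed under intersections and is still outer-nested. For non-empty $K\in\mathcal D$, let $\partial K$ be the largest outer trace of $K$ other than $K$, or $\emptyset$ if there is none. Thus $\partial K\in\mathcal D$ and $\partial K\subsetneq K$, and

$$A\cap K\subseteq\partial K\quad\text{whenever }A,K\in\mathcal D\text{ are incomparable.}\tag{1}$$

*Representatives.* By induction on $|K|$, for $K\in\mathcal D$, we define worlds $y_K(z)\in W$ that depend only on $z_K$. Put $y_\emptyset(z)=w_0$. For $K\neq\emptyset$, say that $u\in W$ *fits* $(K,z)$ if

(a) $tp(u)\equiv_Ltp(y_L(z))$ for all $L\in\mathcal D$ with $L\subsetneq K$, and

(b) $u\,R_{\partial K}\,y_{\partial K}(z)$.

Let $y_K(z)$ be a fitting world, chosen of type $\ell_K(z)$ whenever this is possible. Both $\ell_K(z)$ and the set of fitting worlds depend only on $z_K$, and we make one choice for each $z_K$.

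LEMMA 2. *Fitting worlds always exist. Moreover, for $A,K\in\mathcal D$ with $A\not\subseteq K$,*

$$y_K(z)\ R_{A\cap K}\ y_{A\cap K}(z).\tag{2}$$

PROOF. We prove both claims by induction on $|K|$, omitting $z$. The case $K=\emptyset$ is trivial.

For $K\neq\emptyset$, let $M_1,\dots,M_r$ be the maximal members of $\mathcal D$ properly included in $K$. They are pairwise incomparable. So for $g\neq h$, by (2), both $y_{M_g}$ and $y_{M_h}$ are $R_{M_g\cap M_h}$-related to $y_{M_g\cap M_h}$. Fact 1 yields $u$ with $u\,R_{M_g}\,y_{M_g}$ for all $g$. We check that $u$ fits.

For (a), choose $M_g\supseteq L$. Then $tp(u)\equiv_Ltp(y_{M_g})\equiv_Ltp(y_L)$.

Condition (b) is trivial if $\partial K=\emptyset$. Otherwise $\partial K=B\cap K$ for some $B\in\mathcal D$ with $B\not\subseteq K$. Choose $M_g\supseteq\partial K$. Then $B\not\subseteq M_g$ and $B\cap M_g=\partial K$, so (2) for $M_g$ gives $u\,R_{\partial K}\,y_{M_g}\,R_{\partial K}\,y_{\partial K}$.

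Hence $y_K$ is defined. Claim (2) for $K$ is trivial if $K\subseteq A$. Otherwise (1) gives $A\cap\partial K=A\cap K$, and also $A\not\subseteq\partial K$. The claim then follows from (b) and from (2) for $\partial K$. □

LEMMA 3. *Let $J\in\mathcal D$, $z\in Z$ and $v\,R_J\,y_J(z)$. There is $z'$ with $z'_J=z_J$ and $tp(v)\equiv_{AGT}tp(y_{AGT}(z'))$.*

PROOF. If $J=AGT$, take $z'=z$. Otherwise let $s=tp(v)$ and take $z'$ from Lemma 1(ii). Write $y_K$ for $y_K(z')$, and note that $y_J=y_J(z)$. We show by induction that $tp(y_K)=s$ for all $K\in\mathcal D$ with $K\not\subseteq J$. Since $\ell_K(z')=s$, it suffices to find a world of type $s$ that fits $(K,z')$.

Every world of type $s$ satisfies (a). For $L\not\subseteq J$ this is the induction hypothesis. For $L\subseteq J$ we have $s\equiv_Ltp(y_J)\equiv_Ltp(y_L)$.

It remains to meet (b). If $\partial K\not\subseteq J$, then $y_{\partial K}$ has type $s$ and itself meets (b). If $\partial K=\emptyset$, then $v$ does.

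Finally, let $\emptyset\neq\partial K\subseteq J$. We claim that $\partial K$ is an outer trace of $J$.

- If $J\not\subseteq K$, then (1) gives $\partial K=K\cap J$, and $K\not\subseteq J$.
- If $J\subseteq K$, write $\partial K=B\cap K$ with $B\in\mathcal D$ and $B\not\subseteq K$. Then $\partial K=B\cap J$ and $B\not\subseteq J$.

By (2), $v\,R_{\partial K}\,y_J\,R_{\partial K}\,y_{\partial K}$. So $v$ meets (b). □

*The small model.* Put

$$W'=\{(z,s)\in Z\times\Sigma: s\equiv_{AGT}tp(y_{AGT}(z))\}.$$

Two worlds $(z,s)$ and $(z',s')$ are $R'_i$-related iff $z_i=z'_i$. An atom holds at $(z,s)$ iff it belongs to $s$. Every $z\in Z$ occurs in $W'$, so this is a STIT-model in which agent $i$ has $|Z_i|$ actions. By (a),

$$s\equiv_Jtp(y_J(z))\quad\text{for all }(z,s)\in W'\text{ and }J\in\mathcal D.\tag{3}$$

We show by induction that a subformula of $\varphi$ holds at $(z,s)$ iff it belongs to $s$. The atomic and Boolean cases are immediate.

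Suppose $[J]\psi\in s$, and let $(z',s')\in W'$ with $z'_J=z_J$. By (3), $s'\equiv_Js$, so $[J]\psi\in s'$. As $s'$ is realized and $R_J$ is reflexive, $\psi\in s'$.

Suppose $[J]\psi\notin s$. By (3), $[J]\psi$ fails at $y_J(z)$, so $\psi$ fails at some $v\,R_J\,y_J(z)$. Lemma 3 gives a world $(z',tp(v))\in W'$ with $z'_J=z_J$, and $\psi$ fails there.

Lemma 3 with $J=\emptyset$ and $v=w_0$ now gives a world of $W'$ satisfying $\varphi$. □

## B. PROOF OF THEOREM 2

A *domino system* is a finite set $D$ with relations $H_1,H_2\subseteq D^2$ and a designated tile $d_0$. A *tiling of side $N$* is a map $\tau:\mathbb Z_N^2\to D$ that takes the value $d_0$ somewhere and satisfies $(\tau(c),\tau(c+\mathbf u_e))\in H_e$ for all $c$ and $e=1,2$. Here $\mathbf u_1,\mathbf u_2$ are the unit vectors.

FACT 4. *Given a domino system and $k\geq1$ in unary, the existence of a tiling is NEXPTIME-hard for side $2^k$, and 2NEXPTIME-hard for side $2^{2^k}$.*

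This is the standard consequence of [BGG97, Theorem 6.1.2]. That theorem prescribes an initial word instead of a tile. To pass to our form, add a fresh copy of the tile at each position of the word, force each copy but the last to have the next as its right neighbour, and designate the first copy.

Since $\mathcal C$ is not outer-nested, there are $A,B,M\in\mathcal C^\cap$ with $A,B\not\subseteq M$ such that

$$S=A\cap M\qquad\text{and}\qquad T=B\cap M$$

are incomparable. Put $G=S\cap T$. By Fact 1, the operators for these six coalitions abbreviate fixed strings of operators of $\mathcal C$.

Let $N=2^{2^k}$. Each $S$-class and each $T$-class will encode a cell of $\mathbb Z_N^2$, and the two cells will be compared inside $M$-classes.

*The formula.* We use four blocks $\alpha,\beta,\mu,\nu$ of $k$ atoms, each read as a number below $2^k$. The blocks are disjoint, with one exception: **if $A\cap B\not\subseteq M$, then $\beta$ is the same block as $\alpha$.** Equality, order and successor modulo $2^k$ between blocks have Boolean definitions of length $O(k)$.

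We also use atoms $p_e,q_e$ for $e=1,2$, and $s_d,t_d$ for $d\in D$. The atom $p_e$ will give bit $\alpha$ of coordinate $e$ of the cell on the $S$-side. Likewise $q_e$ will give bit $\beta$ on the $T$-side. Define

$$Eq_e=[M]\big(\alpha=\beta\to(p_e\leftrightarrow q_e)\big),\qquad Succ_e=[M](\alpha=\beta\to\theta_e),$$

where $\theta_e$ is the conjunction of

$$\begin{aligned}
\alpha<\mu&\to(p_e\wedge\neg q_e),\\
\alpha=\mu&\to\big((p_e\leftrightarrow\neg q_e)\wedge(p_e\to\mu=2^k-1)\big),\\
\alpha>\mu&\to(p_e\leftrightarrow q_e).
\end{aligned}$$

Thus $\mu$ marks the position where the carry stops. Let $\Phi=s_{d_0}\wedge[G]\chi$, where $\chi$ is the conjunction of the following, for $e=1,2$ and $d\in D$.

- **(C1)** $x\to[K]x$, where $K=A$ for $x\in\alpha\cup\{p_e\}$; $K=B$ for $x\in\beta\cup\{q_e\}$; $K=M$ for $x\in\mu\cup\nu$; $K=S$ for $x=s_d$; and $K=T$ for $x=t_d$.
- **(C2)** Exactly one of the atoms $s_d$ holds, and exactly one of the atoms $t_d$ holds.
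- **(C3)** $\langle A\rangle(\mu=\alpha+1)\wedge\langle M\rangle(\alpha=\mu)\wedge\langle B\rangle(\nu=\beta+1)\wedge\langle M\rangle(\beta=\nu)$.
- **(C4)** $\langle M\rangle(\alpha=\mu\wedge p_e)\to[M](\alpha=\mu\to p_e)$, and the same with $\beta,\nu,q_e$.
- **(C5)** $\langle T\rangle(Eq_1\wedge Eq_2)$.
- **(C6)** $(Eq_1\wedge Eq_2)\to(s_d\leftrightarrow t_d)$.
- **(C7)** $\langle S\rangle\big(Succ_e\wedge Eq_{3-e}\wedge\bigvee_{(d',d'')\in H_e}(s_{d'}\wedge t_{d''})\big)$.

The formula $\Phi$ is computable in polynomial time. We show that it is satisfiable iff a tiling of side $N$ exists.

$\boxed{\Leftarrow}$ Let $\tau$ be a tiling. Choose agents $i\in S\setminus T$, $j\in T\setminus S$, $a\in A\setminus M$ and $b\in B\setminus M$. Take $a=b$ if $A\cap B\not\subseteq M$; otherwise $a\neq b$ automatically. Note that $i\notin B$ and $j\notin A$.

The worlds are the profiles of the following actions. Agent $i$ chooses a cell $c$ and the value of $\nu$. Agent $j$ chooses a cell $c'$ and the value of $\mu$. Agents $a$ and $b$ choose $\alpha$ and $\beta$, respectively. All other agents have one action. Let $p_e$ be bit $\alpha$ of $c_e$, and let $q_e$ be bit $\beta$ of $c'_e$. Let $s_d$ mean $\tau(c)=d$, and let $t_d$ mean $\tau(c')=d$.

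Then (C1), (C2) and (C4) hold by construction. The four conjuncts of (C3) are witnessed by changing the action of $j$, $a$, $i$ and $b$, respectively. The formula $Eq_e$ holds iff $c_e=c'_e$. This gives (C6), and (C5) follows by changing the action of $i$. For (C7), let $j$ choose $c'=c+\mathbf u_e$, with $\mu$ the position of the lowest zero bit of $c_e$, or $2^k-1$ if there is none. So $\Phi$ holds wherever $\tau(c)=d_0$.

$\boxed{\Rightarrow}$ Let $\Phi$ hold at $w_0$. We work within the $G$-class of $w_0$, where $\chi$ holds everywhere. All coalitions used include $G$, so we never leave this class. By (C1), each atom listed there is constant on the classes of its coalition.

*Step 1: every $S$-class realizes all values of $\alpha$ and all values of $\mu$.* Start at a world with $\alpha=r$. By (C3), an $R_A$-step leads to a world with $\mu=r+1$, and a further $R_M$-step leads to one with $\alpha=r+1$. Both steps stay in the $S$-class, and we can iterate. Symmetrically, every $T$-class realizes all values of $\beta$ and of $\nu$.

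*Step 2: within an $S$-class, the value of $\alpha$ determines that of $p_e$.* Let $w,w'$ be in one $S$-class and have $\alpha=r$. Take $u$ in that class with $\mu=r$. Since $A\cap M=S$, Fact 1 gives worlds in $R_A(w)\cap R_M(u)$ and in $R_A(w')\cap R_M(u)$. Both satisfy $\alpha=\mu$, so by (C4) they agree on $p_e$. Hence so do $w$ and $w'$.

Each $S$-class therefore determines a cell: bit $r$ of coordinate $e$ is the value of $p_e$ at its worlds with $\alpha=r$. Write $c(w)$ for the cell of the $S$-class of $w$. Symmetrically, $\beta$ and $q_e$ define a cell $c'(w)$ that depends only on the $T$-class of $w$.

*Step 3: for all $w$ and $r$, some world in $R_M(w)$ has $\alpha=\beta=r$.* By Step 1, some $u\in R_S(w)$ has $\alpha=r$. By Fact 1 there is $u_1\in R_A(u)\cap R_M(w)$, and it also has $\alpha=r$. If $\beta$ is the block $\alpha$, we are done.

Otherwise $A\cap B\subseteq M$. Obtain $u_2\in R_M(w)$ with $\beta=r$ in the same way. The pairwise intersections of $A,B,M$ lie within $M$, so Fact 1 gives a world in $R_A(u_1)\cap R_B(u_2)\cap R_M(w)$. This world has $\alpha=\beta=r$.

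It follows that $Eq_e$ holds at $w$ iff $c_e(w)=c'_e(w)$. Since $\mu$ is constant on $M$-classes, $Succ_e$ at $w$ implies $c'_e(w)=c_e(w)+1$ modulo $N$.

*Step 4: the tiling.* Let $Q$ and $Q'$ be the ranges of $c$ and $c'$. By (C5), $Q'\subseteq Q$. By (C7), $Q+\mathbf u_e\subseteq Q'$ for $e=1,2$. Hence $Q=Q'=\mathbb Z_N^2$.

Suppose $c(w)=c'(v)$. Since $S\cap T=G$, Fact 1 gives a world in $R_S(w)\cap R_T(v)$, and it satisfies $Eq_1\wedge Eq_2$. By (C6), $s_d$ holds at $w$ iff $t_d$ holds at $v$. Together with (C2) and $Q=Q'=\mathbb Z_N^2$, this yields a single map $\tau:\mathbb Z_N^2\to D$ such that every $w$ satisfies $s_{\tau(c(w))}$ and $t_{\tau(c'(w))}$. By (C7), $\tau$ respects $H_1$ and $H_2$, and $\tau(c(w_0))=d_0$. With Fact 4, this proves item 1.

For item 2, let $\varphi_k$ be $\Phi$ for the system with one tile that matches itself in both directions. It is satisfiable and has length $O(k)$. By Step 4, each of its models has at least $N^2=2^{2^{k+1}}$ distinct $S$-classes. A model with at most $2^m$ actions per agent has at most $2^{mn}$ of them. The claim follows from Fact 2(i). □

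## C. PROOF OF THEOREM 4

Let $\mathcal C=\{12,23,34\}$. Hardness follows from Theorem 2. For membership, let a $\mathcal C$-formula $\varphi$ hold at $w_0$, and define $tp$, $\Sigma$ and $\equiv_K$ as in Appendix A. For $i=2,3$ put $\Gamma_i(w)=\{tp(v):wR_iv\}$. The *rich type* of $w$ is $\rho(w)=(tp(w),\Gamma_2(w),\Gamma_3(w))$. Apply Lemma 1 to the set of realized rich types. Then $|Z_i|\le2^m$ for $m=2^{|\varphi|+2}$.

For $i=2,3$, let $\gamma_i(z)$ be the $\Gamma_i$-component of $\ell_{\{i\}}(z)$. For $K\in\mathcal C$, choose a world $y_K(z)$, depending only on $z_K$, such that

$$\Gamma_i(y_K(z))=\gamma_i(z)\quad\text{for }i\in K\cap\{2,3\}.$$

Such a world exists by Fact 1. Choose it of rich type $\ell_K(z)$ whenever possible. Let $W'$ consist of the pairs $(z,s)\in Z\times\Sigma$ with $s\equiv_Ktp(y_K(z))$ for all $K\in\mathcal C$. Define the relations and the valuation as in Appendix A.

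Every $z$ occurs in $W'$. Indeed, $tp(y_{12})\in\gamma_2(z)=\Gamma_2(y_{23})$, so some $u\,R_2\,y_{23}$ has the type of $y_{12}$. Similarly, some $u'\,R_3\,y_{23}$ has the type of $y_{34}$. Glue $u,y_{23},u'$ along $12,23,34$, and let $s$ be the type of the resulting world.

Next, let $J\in\mathcal C$ and $v\,R_J\,y_J(z)$. Take $z'$ from Lemma 1(ii) for $J$, $z$ and $\rho(v)$. Then $\gamma_i(z')=\Gamma_i(v)$ for $i=2,3$. For $i\notin J$ this holds by the choice of $z'$, and for $i\in J$ it holds because $v\,R_i\,y_J(z)$. So $y_K(z')$ has rich type $\rho(v)$ for $K\neq J$, while $y_J(z')=y_J(z)$. Hence $(z',tp(v))\in W'$.

In the same way, Lemma 1(ii) for $\emptyset$ and $\rho(w_0)$ gives a world $(z',tp(w_0))\in W'$. The final induction of Appendix A now shows that $\varphi$ holds there. Thus $\varphi$ is equisatisfiable with $E_m(\varphi)$, which has exponential size, and Fact 2(ii) gives the upper bound. □

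## D. PROOF OF THEOREM 5

### D.1 Lower bounds

NP-hardness is inherited from propositional logic.

For PSPACE-hardness (compare [GLS13, Theorem 4]), let $X_i=\{p_1,\dots,p_i\}$. The formula

$$[\emptyset]\bigwedge_{1\le i\le k}(\langle X_{i-1}\rangle p_i\wedge\langle X_{i-1}\rangle\neg p_i)$$

holds iff every valuation of $X_k$ is realized. Conjoin it with a closed quantified Boolean formula $Q_1p_1\dots Q_kp_k\,\theta$ in which $\forall p_i$ is replaced by $[X_{i-1}]$ and $\exists p_i$ by $\langle X_{i-1}\rangle$. The result uses only signatures of $\mathsf{Chain}_k$, and it is satisfiable iff the quantified formula is true.

For NEXPTIME-hardness we encode tilings of side $2^k$. Represent cells by valuations of $X=\{x_1,\dots,x_{2k}\}$, using the cyclic reflected Gray code for each coordinate. A step in direction $e$ then flips exactly one bit of that coordinate. At even parity it flips the first bit. At odd parity it flips the bit after the first $1$, or the last bit if that $1$ is last. So there are Boolean formulae $g_{e,j}$ of polynomial size stating that the step in direction $e$ flips $x_j$.

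We define operators $\Diamond_j$ and $\Box$ in each of the two fragments.

- For $\mathsf{Split}_{2k}$, add the signature $Y=\{y_1,\dots,y_{2k}\}$. Let $\delta_0$ say that $X$ and $Y$ carry the same bit string, and let $\delta_j$ say that the strings differ exactly at $j$. Put $\Box=([X][Y])^{2k}$ and
$$\Diamond_j\psi=\langle X\rangle(\delta_j\wedge\langle Y\rangle(\delta_0\wedge\psi)).$$
- For $\mathsf{Cube}_{2k}$, let $X^j=X\setminus\{x_j\}$. Put $\Box=[X^1]\cdots[X^{2k}]$ and
$$\Diamond_j\psi=(x_j\wedge\langle X^j\rangle(\neg x_j\wedge\psi))\vee(\neg x_j\wedge\langle X^j\rangle(x_j\wedge\psi)).$$
Here $[X]\psi$ abbreviates the equivalent formula $(x_1\to[X^1](x_1\to\psi))\wedge(\neg x_1\to[X^1](\neg x_1\to\psi))$.

In both cases a $\Diamond_j$-step flips $x_j$ and preserves the rest of $X$. By reflexivity, $\Box$ covers every sequence of such steps with increasing indices. Consider $t_{d_0}\wedge\Box\chi$, where $\chi$ is

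$$\bigvee_d[X]\Big(t_d\wedge\bigwedge_{d'\neq d}\neg t_{d'}\Big)\ \wedge\ \bigwedge_j\Diamond_j\top\ \wedge\ \bigwedge_{e,j}\Big(g_{e,j}\to\bigvee_{(d,d')\in H_e}(t_d\wedge\Diamond_jt_{d'})\Big).$$

A tiling gives a model: take all valuations of the signature atoms, and label each by the tile of its $X$-cell.

Conversely, in any model, flipping bits in increasing order reaches a world satisfying $\chi$ in every cell. The first conjunct assigns a unique tile to all worlds of that cell. The third enforces $H_1$ and $H_2$. Hardness follows from Fact 4.

### D.2 Upper bounds

Case 1 is covered by Fact 2(ii). The other cases use the following lemma. It combines the Reduce axiom of [GLS13] with a direct proof of the PSPACE bound for nested signatures stated there.

LEMMA 4. *Fix a constant $c$. Suppose that for each signature $X$ of the input $\varphi$ we are given $L_X\subseteq X$ with $|X\setminus L_X|\le c$, and that the sets $L_X$ form a chain. Then satisfiability is decidable in PSPACE. It is decidable in NP if the length of the chain is also bounded by a constant.*

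PROOF. The formula $[X]\psi$ is equivalent to $\bigwedge_\pi(\pi\to[L_X](\pi\to\psi))$, where $\pi$ ranges over the at most $2^c$ complete conjunctions of literals over $X\setminus L_X$. Give each subformula a fresh atom. Under $[\emptyset]$, define that atom from the atoms of its immediate subformulae, using this equivalence for boxes, and assert the atom of $\varphi$. We obtain an equisatisfiable $\varphi'$ of polynomial size with signatures $\emptyset=L_0\subsetneq\dots\subsetneq L_r$.

A model of $\varphi'$ can be viewed as a tree. Its nodes at depth $i\le r$ are the realized valuations of $L_i$, and its leaves are the realized valuations of all atoms of $\varphi'$. Guess this tree depth-first. At a node of depth $i$, guess the truth values of the subformulae $[L_i]\psi$, then run through the possible children and guess which are present, requiring at least one. Evaluate all subformulae at each leaf. On leaving the node, check that $[L_i]\psi$ was guessed true iff $\psi$ held at all leaves below it. Accept if all checks succeed and $\varphi'$ held at some leaf. This uses polynomial space, and NPSPACE = PSPACE.

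For bounded $r$, start from $W_0=\{w\}$, where $w$ satisfies $\varphi'$. For $i=0,\dots,r$, form $W_{i+1}$ by adding to $W_i$ one witness for each subformula $[L_i]\psi$ and each world of $W_i$ at which it fails. Since the $L_i$ increase, every world of $W_{r+1}$ is $\sim_{L_i}$-equivalent to a world of $W_i$. So all required witnesses are present, and restriction to $W_{r+1}$ preserves the truth of subformulae. This model has at most $(1+|\varphi'|)^{r+1}$ worlds. □

In cases 2 and 3, heredity gives a constant $k\geq2$ such that no member of $\mathcal K$ contains the pattern $\mathsf{Split}_k$ or $\mathsf{Cube}_k$. Let $\mathcal F$ be the family of signatures of the input. For $X,Y\in\mathcal F$ with $|X|\le|Y|$ we have $|X\setminus Y|\le|Y\setminus X|$. The absence of $\mathsf{Split}_k$ therefore gives

$$|X\setminus Y|<k.\tag{4}$$

Define $X^\circ=\bigcap\{Y\in\mathcal F:|Y|\ge|X|\}$. These sets form a chain, and $X^\circ\subseteq X$.

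Take a minimal cover of $X\setminus X^\circ$ by sets $X\setminus Y_1,\dots,X\setminus Y_r$ with $Y_i\in\mathcal F$ and $|Y_i|\ge|X|$. By minimality, for each $i$ some atom lies outside $Y_i$ and inside every other $Y_j$. The absence of $\mathsf{Cube}_k$ forces $r<k$. By (4), $|X\setminus X^\circ|<k^2$. Lemma 4 with $L_X=X^\circ$ settles case 2.

In case 3, take $k$ large enough to exclude $\mathsf{Chain}_k$ as well. We may assume $\mathcal F\neq\emptyset$. Let $X_0$ be a smallest member of $\mathcal F$. As long as possible, let $X_{i+1}$ be a smallest member of size greater than $|X_i|+2k^2$.

Suppose that $X_0,\dots,X_k$ all exist. For $1\le i\le k$, inequality (4) gives

$$\Big|\bigcup_{j<i}X_j\Big|\le|X_{i-1}|+k^2<|X_i^\circ|.$$

Choose $p_i\in X_i^\circ\setminus\bigcup_{j<i}X_j$. Then $p_i\in X_j$ iff $i\le j$, so $\mathcal F$ contains $\mathsf{Chain}_k$, a contradiction.

Hence at most $k$ sets $X_i$ are chosen. Every $X\in\mathcal F$ satisfies $|X_i|\le|X|\le|X_i|+2k^2$ for some $i$. Put $L_X=X_i^\circ$. Then $L_X\subseteq X$ and $|X\setminus L_X|<3k^2$, and the sets $L_X$ form a chain of at most $k$ sets. Lemma 4 gives membership in NP. □
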